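\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\QC}{\mathcal Q}
\newcommand{\GC}{\mathcal G}
\newcommand{\MC}{\mathcal M}
\newcommand{\Tsf}{\mathsf T}
\newcommand{\csf}{\mathsf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Short Trees, Few Steps: Polylogarithmic smoothed complexity of
Newton's method for sparse Unbalanced Optimal Transport}
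\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the unregularized Unbalanced Optimal Transport (UOT) problem induced
by a powerlike entropy, such as the Kullback--Leibler or the quadratic one. The
admissible arcs form an arbitrary bipartite graph with $N$ vertices and maximum
degree $\Delta$, and the masses are positive with ratios at most $U$. The costs
carry independent Gaussian noise of standard deviation $\sigma\le1$, and lie
between a small negative constant and $R$. We prove that a path-following Newton
method finds the exact support of the optimal plan, and every entry up to an
error $\varepsilon$, in a number of steps that is polynomial in $\Delta$,
$1/\sigma$, $R$, and $\log(NU/\varepsilon)$, with failure probability at most
$\varepsilon$. Each step solves one diagonally dominant linear system. When these
parameters are polylogarithmic in $N$, the problem is therefore solved in
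near-linear work and polylogarithmic parallel depth, whereas the general theory
of interior point methods gives about $\sqrt N$ steps. The proof expresses the
inverse Hessian through the paths of a random forest and shows that the noise
makes these paths short. It also shows that, with high probability, every tree in
the support of the optimal plan has diameter polynomial in the same parameters.
\end{abstract}

\section{Introduction}

Optimal Transport (OT) compares two measures of equal mass through the cheapest
way of moving one onto the other. Unbalanced Optimal Transport (UOT), in the form
given by Liero, Mielke and Savar\'e \cite{LMS}, allows mass to be created and
destroyed at a price. For two discrete positive measures $\mu$ and $\nu$ it reads
\begin{equation}\label{eq:uot}
 \min_{\pi\ge0}\ \pair{c}{\pi}
 +\mathrm D_\phi(\pi^{(1)}\mid\mu)+\mathrm D_\phi(\pi^{(2)}\mid\nu),
\end{equation}
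where $\pi^{(1)},\pi^{(2)}$ are the marginals of the plan $\pi$ and
$\mathrm D_\phi$ is a Csisz\'ar divergence.

An optimal plan for \eqref{eq:uot} does not move mass far. Auricchio, Rinaldi,
Salzo and Spisso \cite{ARSS} show that, for many entropies, all arcs whose cost
exceeds a threshold can be deleted before the measures are known. If each point
has few others within this range, what remains is a problem on a sparse graph.
They solve a truncated formulation by the Pairwise Frank--Wolfe algorithm and
prove that the support is identified after finitely many iterations.

Deleting arcs makes each iteration cheaper. It is much less clear whether it can
make the iterations few. The sparse graph may be connected and very large, and
the optimal plan may be supported on a spanning tree, in which case a change in
one mass affects the solution everywhere. We ask whether the exact support can
nevertheless be found in a number of cheap iterations that is essentially
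independent of the number of points. We show that it can once the costs are
slightly perturbed at random, which is the setting of smoothed analysis.

\subsection{Related Works}

Write $N$ for the number of points and $|E|$ for the number of arcs. Scaling
algorithms \cite{CPSV} solve a regularized version of \eqref{eq:uot}, and their
guarantees for the original problem are polynomial in the inverse accuracy
\cite{Pham}. Exact methods include the regularization path of \cite{Chapel} and
the network simplex of \cite{ACR}; both change the support one pivot at a time.
The rates in \cite{ARSS} involve a pyramidal width, a Hoffman constant, and a
factorial bound on the number of consecutive short steps, all of which depend on
the size of the problem.

Problem \eqref{eq:uot} is a minimum cost flow with convex costs. In the worst
case, a broad class of such problems can be solved to high accuracy in time
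$|E|^{1+o(1)}$ \cite{CKLPPS,BCK}, through $|E|^{1+o(1)}$ successive updates.
Newton-based interior point methods take about $\sqrt{|E|}$ steps \cite{NN}, or
$\sqrt N$ for linear costs \cite{LS}. Up to logarithms, the parallel algorithm of
\cite{BGJV} for linear costs has work $|E|+N^{3/2}$ and depth $\sqrt N$. The
smoothed analyses of interior point methods in \cite{ST,DST} control the
logarithmic factor in the iteration count and keep the square root. Independent
noise on the arc costs is a standard model for flow problems, see \cite{BCMR}.

Our analysis is related to decay of correlations in optimization. This has been
proved for random decision networks under suitable conditions on the interactions
\cite{GGW}, for flows with strongly convex arc costs on expanders \cite{RT}, and
for matchings with exponential weights on graphs that are locally tree-like or
have degree three \cite{LamSen}. In \eqref{eq:uot} the arc costs are linear, and
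we allow any graph and arbitrarily weak noise.

\subsection{Our Contribution}

Fix a powerlike entropy. Suppose that the graph of admissible arcs has maximum
degree $\Delta$, the masses lie in $[1/U,1]$, and the costs carry independent
Gaussian noise of standard deviation $\sigma\le1$ and stay in the range
$[-c_0,R]$, where $c_0>0$ depends on the entropy. Put
$\ell=R+\log(NU/(\sigma\varepsilon))$. Our main result, Theorem~\ref{thm:main},
states that, with failure probability at most $\varepsilon$,
\[
 O\big(\Delta^6\sigma^{-10}\ell^{18}\big)
\]
Newton steps give the exact support of the optimal plan and all its entries up to
$\varepsilon$. Each step takes work $|E|\,\ell^{O(1)}$ and depth $\ell^{O(1)}$.
The graph, the masses and the unperturbed costs may be chosen by an adversary.
Corollary~\ref{cor:full} combines this with the cutoffs of \cite{ARSS} to treat
full cost matrices. To our knowledge, no polylogarithmic iteration bound was known
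for this problem, in the worst case or in the smoothed sense.

The reason behind the result is structural. The response of the dual potential at
a vertex to a change in the data is an average of signed sums along the path that
joins the vertex to its root in a random forest. Proposition~\ref{prop:cut} shows
that this path is short: a long path can be cut in many ways, each cut loses
little probability, and the cuts can be read off from the resulting forest. This
bounds the inverse Hessian in a maximum norm (Theorem~\ref{thm:sens}), which
permits long steps along the regularization path. It also shows that every tree in
the support of the optimal plan has diameter $O(\Delta^3\sigma^{-5}\ell^8)$
(Theorem~\ref{thm:diam}).

Several ingredients are borrowed. The forest formula is Kirchhoff's, and we use it
in the least squares form of \cite{BT}. Deforming a configuration slowly in two
opposite directions is a device from statistical mechanics \cite{Pfister}, and the
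final count is an instance of the multi-valued map principle, see \cite{DCH}.
Newton's method and powerlike regularizers were applied to OT in \cite{BCLW} and
\cite{MNPN}, and a barrier with an inverse logarithmic exponent appears in
\cite{CKLPPS}.

The exponents above are large and we have not optimized them. We make no claim
about unperturbed costs, noise on the positions of the points, or the Frank--Wolfe
algorithm itself.

\section{Notation and problem formulation}

\subsection{Basic notation}

Let $G=(V,E)$ be a bipartite graph whose two sides are the supports of $\mu$ and
$\nu$ and whose arcs are the pairs along which transport is allowed. Paths and
cycles ignore orientation. We assume that $G$ has $N$ vertices, none of them
isolated, and maximum degree $\Delta$. The mass of the vertex $v$ is $m_v$. The
matrix $B\in\{0,1\}^{V\times E}$ is the incidence matrix, so that $r=B\pi$
collects both marginals of a plan $\pi\in\R_+^E$, and $(B^\top y)_e=y_v+y_w$ for
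$e=vw$. Products, quotients and scalar functions of vectors are taken entrywise.

For $p\in\R$, the powerlike entropy $\psi_p$ is defined by
\[
 \psi_p(1)=\psi_p'(1)=0,\qquad \psi_p''(t)=t^{p-2}\quad(t>0),
\]
and by its limit at $t=0$. Thus $\psi_p'(t)=(t^{p-1}-1)/(p-1)$, to be read as
$\log t$ when $p=1$. We fix $p$ and put $\varphi_v(t)=m_v\psi_p(t/m_v)$. To a plan
with marginals $r$ and a cost vector $c$ we associate, whenever they are defined,
\begin{equation}\label{eq:local}
 a_v=\varphi_v'(r_v),\qquad z=c+B^\top a,\qquad
 h_v=\varphi_v''(r_v)=m_v^{1-p}r_v^{p-2},\qquad
 \lambda_v=r_vh_v.
\end{equation}
Notice that $\lambda_v=(r_v/m_v)^{p-1}=1+(p-1)a_v$. We set $\beta=p-1$ if $1<p<2$
and $\beta=1$ otherwise.

The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on
$p$ and may change from line to line. The constants $C_1,\dots,C_4\ge1$ also depend
only on $p$, and are fixed in this order.

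\subsection{Standing assumptions and regularized problems}

\begin{assumption}\label{ass}
The masses satisfy $1/U\le m_v\le1$. The costs are $c_e=\bar c_e+\sigma g_e$, where
$\bar c\in\R^E$ is deterministic, $0<\sigma\le1$, and the $g_e$ are independent
standard Gaussian variables.
\end{assumption}

The upper bound on the masses is a normalization. A weight in front of the
divergences can be absorbed by rescaling $\bar c$ and $\sigma$. We fix $R\ge1$ and
$0<\varepsilon\le1/2$, and define
\begin{gather*}
 \ell=R+\log\frac{NU}{\sigma\varepsilon},\qquad M=2\sqrt\ell,\qquad
 c_0=\frac1{1+|1-p|},\\
 \QC=[-c_0,R]^E,\qquad
 \GC=\{c\in\QC:\ \|c-\bar c\|_\infty\le M\sigma\}.
\end{gather*}
Some lower bound on the costs is needed, since for $p<1$ a very negative cost
makes the problem unbounded. We have $\ell\ge2$, and each of $N$, $\Delta$, $U$,
$R$, $1/\sigma$, $1/\varepsilon$ is at most $\ee^\ell$. As $|E|\le N^2/4$, the
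Gaussian tail bound gives
\begin{equation}\label{eq:tail}
 \PP(\|c-\bar c\|_\infty>M\sigma)\le2|E|\ee^{-2\ell}\le\varepsilon/4.
\end{equation}

We regularize with a second powerlike entropy. Let $\alpha=1/(C_3\ell)$ and
$\chi=\psi_{1-\alpha}$, so that $\chi'(t)=(1-t^{-\alpha})/\alpha$. The constant
$C_3$ is chosen in Section~\ref{sec:forests}, and no constant that appears before
that choice depends on it. For $\eta\ge0$ put
\begin{equation}\label{eq:Phi}
 \Phi_\eta(\pi)=\pair c\pi+\sum_{v\in V}\varphi_v\big((B\pi)_v\big)
 +\eta\sum_{e\in E}\chi(\pi_e),\qquad\pi\in\R_+^E.
\end{equation}
The UOT problem is the minimization of $\Phi_0$. For $\eta>0$ and $\pi>0$, the
Hessian of $\Phi_\eta$ is
\begin{equation}\label{eq:K}
 K=\diag(\varrho)+B^\top\diag(h)B,\qquad
 \varrho_e=\eta\chi''(\pi_e)=\eta\,\pi_e^{-1-\alpha}.
\end{equation}

\section{The Optimal Plan and Its Approximation}

In this section we show that it suffices to minimize $\Phi_\eta$ for
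$\eta=\ee^{-O(\ell)}$.

\subsection{Entry-wise Bounds}

The following estimates are the counterpart for \eqref{eq:Phi} of those in
\cite[Section~3]{ARSS}.

\begin{lemma}\label{lem:bounds}
Let $c\in\QC$ and $\eta\ge0$. Then $\Phi_\eta$ has a minimizer $\pi$. If $\eta=0$,
it satisfies $z\ge0$ and $\pair z\pi=0$. If $\eta>0$, it is unique, positive, and
satisfies $z=-\eta\chi'(\pi)$. Moreover,
\begin{enumerate}[label=(\roman*)]
\item $\pi_e\le2$, $r_v\le2\Delta$, and $z_e\le\ee^{C\ell}$;
\item if $\eta>0$, then $\lambda_v\le C\ell(1+\eta)$;
\item if $p\le1$ and $\eta\le1$, then $r_v\ge\ee^{-C\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\psi_p'(2)\ge c_0\log2>c_0/2$. This is clear for $p\ge1$, and for $p<1$
it follows from $1-\ee^{-t}\ge t/(1+t)$. Since $m_v\le1$, the partial derivative
of $\Phi_\eta$ in $\pi_e$ is therefore positive whenever $\pi_e\ge2$. This gives
existence and (i). As $\chi'(0^+)=-\infty$, and $\psi_p'(0^+)=-\infty$ for
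$p\le1$, the entries of a minimizer are positive if $\eta>0$ and its marginals are
positive if $p\le1$. The stated conditions are then the first order conditions,
and uniqueness for $\eta>0$ follows from strict convexity.

Let $p>1$ and $\eta>0$. If $r_v\le m_v$, then $\lambda_v\le1$. Otherwise some arc
$e=vw$ has $\pi_e\ge1/(U\Delta)\ge\ee^{-\ell}$, so that
$z_e\le\eta(\ee^{\alpha\ell}-1)/\alpha\le2\eta\ell$. Since $a_w\ge-1/(p-1)$, we get
$a_v=z_e-c_e-a_w\le2\eta\ell+C$, which proves (ii).

Let $p\le1$ and take any arc $e=vw$. From $\pi_e\le2$ we get $z_e\ge-\eta$, hence
$a_v\ge-\eta-R-a_w$. For $p<1$ we have $a_w\le1/(1-p)$, which proves (ii), while
for $p=1$ we have $\lambda_v=1$. Finally $\psi_p'(t)\le\log t$, so
$\log(r_v/m_v)\ge a_v\ge-\eta-R-\log(2\Delta U)$, which proves (iii).
\end{proof}

We denote the minimizer by $\pi^\eta$. For almost every $c\in\QC$ it is unique also
when $\eta=0$, and its support is a forest. Indeed, strict convexity determines $r$
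and hence $z$. On a cycle where $z$ vanishes, the alternating sum of the costs is
zero, which almost surely does not happen. A plan supported on a given forest is
determined by its marginals, each entry being a signed sum of at most $N$ of them.

\subsection{Margins}

The next lemma is an isolation estimate of the kind used in \cite{ST,BCMR}.

\begin{lemma}\label{lem:margin}
There is $C_1$ such that the following holds with $\omega=\ee^{-C_1\ell}$. Let
$\MC$ be the set of $c\in\GC$ for which $\pi^0$ is unique, is supported on a
forest, and satisfies $\max\{\pi^0_e,z^0_e\}>\omega$ for all $e$. Then
$\PP(c\in\QC\setminus\MC)\le\varepsilon/2$, and
\begin{equation}\label{eq:approx}
 \|\pi^\eta-\pi^0\|_\infty\le\ee^{C\ell}\eta^{1/\max\{2,p\}}
 \qquad(c\in\MC,\ 0<\eta\le1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $e=vw$. Let $c,c'\in\QC$ differ only at $e$, and suppose that they have optimal
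plans $\pi,\pi'$ with $\pi_e,z_e,\pi_e',z_e'\le\omega$. The optimality conditions
give $\pair{z-z'}{\pi-\pi'}\le0$, that is,
\[
 \sum_{u\in V}(a_u-a_u')(r_u-r_u')\le(c_e'-c_e)(\pi_e-\pi_e')\le(R+1)\omega.
\]
All terms on the left are nonnegative. On the range of marginals allowed by
Lemma~\ref{lem:bounds} we have $|a_u-a_u'|\le\ee^{C\ell}|r_u-r_u'|^\beta$. Hence
$|a_u-a_u'|\le\ee^{C\ell}\omega^{\beta/(1+\beta)}$, and
\[
 |c_e-c_e'|\le|z_e-z_e'|+|a_v-a_v'|+|a_w-a_w'|
 \le\ee^{C\ell}\omega^{\beta/(1+\beta)}.
\]
Given the other costs, the values of $c_e$ at which the margin fails at $e$ thus
lie in an interval of this length. The density of $c_e$ is at most $1/\sigma$. For
$C_1$ large, a union bound over $e$ and \eqref{eq:tail} prove the first claim.

Since $0\le\chi\le2$ on $[0,2]$, we have
\[
 2\eta|E|\ge\Phi_0(\pi^\eta)-\Phi_0(\pi^0)
 =\pair{z^0}{\pi^\eta}
 +\sum_v\big[\varphi_v(r^\eta_v)-\varphi_v(r^0_v)-a^0_v(r_v^\eta-r_v^0)\big].
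\]
Integrating $\varphi_v''$ twice shows that each bracket is at least
$\ee^{-C\ell}|r_v^\eta-r_v^0|^{\max\{2,p\}}$. Therefore the entries of $\pi^\eta$
outside $\supp(\pi^0)$ are at most $2\eta|E|/\omega$, and the marginals differ by
at most $\ee^{C\ell}\eta^{1/\max\{2,p\}}$. The restriction of $\pi^\eta-\pi^0$ to
the forest $\supp(\pi^0)$ then has marginals of the same order. Its entries are
signed sums of these marginals, which proves \eqref{eq:approx}.
\end{proof}

We fix $\eta_-=\ee^{-C_2\ell}$ so small that the right hand side of
\eqref{eq:approx} is at most $\varepsilon\omega/4$ for $\eta\le2\eta_-$.

\section{Sensitivity of the Regularized Plans}

Let $c\in\QC$ and $\eta>0$, and evaluate \eqref{eq:local} and \eqref{eq:K} at
$\pi=\pi^\eta$. We measure a displacement $x\in\R^E$ by
\[
 \|x\|_\eta=\max\Big\{\max_e\frac{|x_e|}{\pi_e},\
 \max_v\frac{h_v|(Bx)_v|}{\eta}\Big\},
\]
and define the sensitivity
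\begin{equation}\label{eq:Gamma}
 \Gamma_\eta=\sup\big\{\|K^{-1}(\xi-B^\top\zeta)\|_\eta:\
 |\xi_e|\le\eta\pi_e^{-\alpha}\ (e\in E),\ \ |\zeta_v|\le\eta\ (v\in V)\big\}.
\end{equation}
Section~\ref{sec:newton} shows that $\Gamma_\eta$ governs the speed of Newton's
method. Here we bound it.

For $\xi,\zeta$ as in \eqref{eq:Gamma}, put $x=K^{-1}(\xi-B^\top\zeta)$ and
$y=hBx+\zeta$. Then
\begin{equation}\label{eq:S}
 x=\frac{\xi-B^\top y}{\varrho},\qquad
 Sy=\frac\zeta h+B\frac\xi\varrho,\qquad
 S:=\diag(1/h)+B\diag(1/\varrho)B^\top .
\end{equation}
Since $\pi_e^\alpha\le2$, it follows that
\begin{equation}\label{eq:xy}
 \|x\|_\eta\le1+4\|y\|_\infty/\eta.
\end{equation}

\subsection{Rooted Forests}\label{sec:forests}

A \emph{rooted forest} is a pair $\Tsf=(F,O)$ in which $F\subseteq E$ has no cycles
and $O\subseteq V$ contains exactly one vertex, the root, of each component of
$(V,F)$. We write $P_v$ for the path in $F$ from $v$ to its root and $|P_v|$ for
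its number of arcs. The weight of $\Tsf$ at a positive plan $\pi$ is
\[
 q_\Tsf(\pi)=\prod_{e\notin F}\varrho_e\prod_{v\notin O}h_v .
\]
Given $c\in\QC$, we draw $\Tsf$ with probability proportional to
$q_\Tsf(\pi^\eta)$, and denote this conditional law by $\PP_c$. The forest is used
only in the analysis.

\begin{lemma}\label{lem:forest}
At every positive plan, $\det K=\sum_\Tsf q_\Tsf$. At $\pi=\pi^\eta$, the solution
of \eqref{eq:S} satisfies
\begin{equation}\label{eq:kirchhoff}
 |y_v|\le\eta\,\EE_c\Big[1+\sum_{e\in P_v}\pi_e^{-\alpha}\Big].
\end{equation}
If moreover $\eta\le1$, then every arc $f$ satisfies
\begin{equation}\label{eq:thinprob}
 \PP_c(f\in F)\le\ee^{C\ell}\,\pi_f^{\alpha+\beta}/\eta.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathsf A$ be the matrix obtained by stacking $B^\top$ on the identity of
$\R^V$, so that $S=\mathsf A^\top\diag(1/\varrho,1/h)\mathsf A$. A choice of $N$
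rows of $\mathsf A$ is a pair $(F,O)$ with $|F|+|O|=N$. If a component of $(V,F)$
misses $O$, the vector equal to $\pm1$ on its two sides and to zero elsewhere lies
in the kernel of this submatrix. Otherwise $|F|+|O|=N$ forces $(F,O)$ to be a
rooted forest, and the submatrix is unit triangular up to permutations. The
Cauchy--Binet formula gives
\[
 \det S=\sum_\Tsf\prod_{e\in F}\varrho_e^{-1}\prod_{v\in O}h_v^{-1},
\]
and the first claim follows from $\det K=\det S\prod_e\varrho_e\prod_vh_v$.

Now apply Cramer's rule to \eqref{eq:S} and the Cauchy--Binet formula to the
numerators. We find that $y$ is the $\PP_c$-average of the solutions $y^\Tsf$ of
\[
 y^\Tsf_v+y^\Tsf_w=\xi_{vw}\quad(vw\in F),\qquad y^\Tsf_v=\zeta_v\quad(v\in O).
\]
The value $y_v^\Tsf$ is the alternating sum of $\xi$ along $P_v$, plus or minus the
value of $\zeta$ at the root. This proves \eqref{eq:kirchhoff}.

If $f=vw\in F$, delete $f$ and make a root of the endpoint $u$ that has lost its
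root. This multiplies the weight by $\varrho_f/h_u$, and is injective for each
$u\in\{v,w\}$. Hence
\[
 \PP_c(f\in F)\le(h_v+h_w)/\varrho_f=\pi_f^\alpha\,\pi_f(h_v+h_w)/\eta .
\]
It remains to check that $\pi_fh_u\le\ee^{C\ell}\pi_f^\beta$. This follows from
$r_u\le2\Delta$ if $p\ge2$, from $r_u\ge\pi_f$ if $1<p<2$, and from
Lemma~\ref{lem:bounds}(iii) if $p\le1$.
\end{proof}

We now set
\begin{equation}\label{eq:params}
 L=\Big\lceil\frac{8\Delta\ell^2}{\sigma^2}\Big\rceil,\qquad
 \eta_*=\frac{\sigma}{L\ell^2},\qquad
 D=\frac{\Delta^3\ell^7}{\sigma^5},\qquad
 \theta=\ee^{-1/\alpha}=\ee^{-C_3\ell}.
\end{equation}
An arc is \emph{thick} if $\pi_e\ge\theta$ and \emph{thin} otherwise, and a path is
thick if all its arcs are. Thick arcs satisfy $\pi_e^{-\alpha}\le\ee$. We fix $C_3$
so large that $\alpha<\beta$, that $\theta\le\min\{1/L,\omega/2\}$, and that, by
\eqref{eq:thinprob},
\begin{equation}\label{eq:thin}
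 \sum_{f\text{ thin}}\pi_f^{-\alpha}\,\PP_c(f\in F)\le\frac1N
 \qquad(c\in\QC,\ \eta_-\le\eta\le1).
\end{equation}

\subsection{Cutting Long Paths}

The following is the main estimate of the paper. The probability is taken over both
the costs and the forest.

\begin{proposition}\label{prop:cut}
There is $C$ such that, for every $0<\eta\le\eta_*$, every vertex $v_0$, and every
integer $k\ge1$,
\[
 \PP\big(c\in\GC,\ P_{v_0}\text{ is thick},\ |P_{v_0}|\ge CkD\big)\le\ee^{-k}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the joint law of the plan and the forest.}
A positive plan $\pi$ minimizes $\Phi_\eta$ for exactly one cost vector, namely
\[
 \csf(\pi)=-\eta\chi'(\pi)-B^\top a(\pi).
\]
The map $\csf$ has derivative $-K$. It is injective by strict convexity, and its
image contains $\QC$. Let $\gamma_e$ be the Gaussian density of $c_e$, and put
\[
 W_\Tsf(\pi)=q_\Tsf(\pi)\prod_{e\in E}\gamma_e\big(\csf_e(\pi)\big),\qquad
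 Z_\Tsf=\int_{\pi>0}W_\Tsf(\pi)\,d\pi .
\]
We change variables from $c$ to $\pi$ and use $\det K=\sum_\Tsf q_\Tsf$. This shows
that $W_\Tsf(\pi)$ is the density of the pair $(\pi^\eta,\Tsf)$ on the event
$c\in\QC$, and that
\begin{equation}\label{eq:total}
 \sum_\Tsf Z_\Tsf\le1.
\end{equation}
We shall use repeatedly that $\log\gamma_e$ is $O(M/\sigma)$-Lipschitz within
distance $O(M\sigma)$ of $\bar c_e$.

\emph{Step 2: valleys.}
Fix $\Tsf=(F,O)$. Let $v_0,\dots,v_n$ be the vertices of $P_{v_0}$, and let
$e_j=v_{j-1}v_j$. An index $L\le i\le n-L$ is a \emph{valley} of $\pi$ if
\[
 r_{v_j}\ge r_{v_i}/2\qquad\text{whenever }|j-i|\le L.
\]
Suppose that $\csf(\pi)\in\GC$ and that the path is thick. Then its marginals lie
in $[\theta,2\Delta]$. Let $H=\lceil\log_2(2\Delta/\theta)\rceil\le C\ell$, and
consider a block of $2(H+1)L+1$ consecutive indices. Start at its center and, as
long as the current index is not a valley, move by at most $L$ to an index whose
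marginal is less than half the current one. This stops after at most $H$ moves.
Hence every block contains a valley $i$ together with the interval $[i-L,i+L]$.

Let $I$ be a set of $k$ indices in $[L,n-L]$ at mutual distance greater than $2L$.
Denote by $\Omega(\Tsf,I)$ the set of plans $\pi$ such that $\csf(\pi)\in\GC$, the
path is thick, and every $i\in I$ is a valley. For $i\in I$ let
$E_i=\{e_j:i-L<j\le i+L\}$. Given $\mathbf f=(f_i)\in\prod_{i\in I}E_i$, let $o_i$
be the endpoint of $f_i$ that is nearer to $v_0$ along the path. Then
\[
 \Tsf^{\mathbf f}=\big(F\setminus\{f_i:i\in I\},\ O\cup\{o_i:i\in I\}\big)
\]
is a rooted forest. In Steps 3 to 5 we prove that
\begin{equation}\label{eq:surgery}
 \int_{\Omega(\Tsf,I)}W_\Tsf(\pi)\,d\pi
 \le\Big(\frac{C\ell M}{\sigma}\Big)^k\sum_{\mathbf f}Z_{\Tsf^{\mathbf f}}.
\end{equation}

\emph{Step 3: nearly emptying one arc at each valley.}
Fix $\pi\in\Omega(\Tsf,I)$, with marginals $r$. For $i\in I$, let $d^i\in\R^E$
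vanish outside $E_i$ and be given on $E_i$ by
\[
 d^i_{e_j}=(-1)^j\,\frac{\min\{j-i+L,\ i+L+1-j\}}{L}.
\]
The vector $Bd^i$ is supported on $\{v_{i-L},\dots,v_{i+L}\}$, and
$\|Bd^i\|_\infty\le1/L$. These supports are disjoint for different $i$. Consider
\[
 \pi(s)=\pi+\sum_{i\in I}s_i\,r_{v_i}d^i,\qquad
 \Sigma=\Big\{s\in\R^I:\ \pi_e(s)\ge\theta^2\text{ for all }e\in\bigcup_iE_i\Big\}.
\]
The set $\Sigma$ is a product of intervals and contains $0$. The vector $d^i$ takes
the values $1$ and $-1$ on the two arcs $e_i,e_{i+1}$, each of which carries at
most $r_{v_i}$. Hence $\Sigma\subseteq[-1,1]^I$.

Write $\partial_i$ for the derivative in $s_i$. Since $i$ is a valley,
$|\partial_ir_v(s)|\le2r_v/L$ for every $v$. As $L\ge8$, this gives
\begin{equation}\label{eq:marg}
 \tfrac34r_v\le r_v(s)\le\tfrac54r_v\qquad(s\in\Sigma).
\end{equation}
By Lemma~\ref{lem:bounds}(ii), $\lambda_v\le C\ell$ throughout $\Sigma$. Using
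\eqref{eq:local} and $\varphi_v'''(t)=(p-2)\varphi_v''(t)/t$, we obtain
\[
 |\partial_ia_v|\le C\ell/L,\qquad
 |\partial_i^2a_v|\le C\ell/L^2,\qquad
 |\partial_i^2\log h_v|\le C/L^2 .
\]
We first freeze the regularizer. Put
$\tilde c(s)=-\eta\chi'(\pi)-B^\top a(\pi(s))$ and
\[
 \widetilde W(s)=q_\Tsf(\pi(s))\prod_e\gamma_e(\tilde c_e(s)),
 \qquad\text{so that }\widetilde W(0)=W_\Tsf(\pi).
\]
Each $\tilde c_e$ depends on at most two coordinates of $s$, so
$|\tilde c_e-\bar c_e|\le M\sigma+C\ell/L\le CM\sigma$. Each coordinate affects at
most $2L+1$ vertices and $(2L+1)\Delta$ costs. The factors $\varrho_e$ with
$e\notin F$ do not depend on $s$. Therefore, by the choice of $L$,
\[
 |\partial_i^2\log\widetilde W|
 \le\frac CL+\frac{CL\Delta}{\sigma^2}
 \Big(\frac{\ell^2}{L^2}+\frac{M\sigma\ell}{L^2}\Big)\le C .
\]
Thus $\log\widetilde W(s)+C\sum_is_i^2$ is convex in each coordinate separately,
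and attains its maximum over $\Sigma$ at a corner $s^*$. At this corner,
$\widetilde W(s^*)\ge C^{-k}W_\Tsf(\pi)$.

Let $\hat\pi=\pi(s^*)$, with marginals $\hat r$. On $\bigcup_iE_i$ the entries of
$\pi$ and $\hat\pi$ lie in $[\theta^2,3\Delta]$, where $|\chi'|\le C\ell$. Hence
$\csf(\hat\pi)$ and $\tilde c(s^*)$ differ in at most $2Lk$ coordinates, each by at
most $C\eta\ell$. This changes the logarithm of the Gaussian factors by at most
$CkL\eta\ell M/\sigma\le Ck$, because $\eta\le\eta_*$. We conclude that
\begin{equation}\label{eq:corner}
 W_\Tsf(\hat\pi)\ge C^{-k}W_\Tsf(\pi),\qquad
 \|\csf(\hat\pi)-\bar c\|_\infty\le CM\sigma .
\end{equation}
Since $s^*$ is a corner, each $E_i$ contains an arc $f_i$ with
$\hat\pi_{f_i}=\theta^2$. Breaking ties in a fixed order, we have assigned a tuple
$\mathbf f$ to every $\pi\in\Omega(\Tsf,I)$ in a measurable way.

\emph{Step 4: removing these arcs from the forest.}
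As $\chi'(0^+)=-\infty$, there is $t_0>0$ with
$\int_{t_0}^{\theta^2}\eta\chi''(t)\,dt=\sigma/M$. For a positive vector
$t\in\R^I$, let $\hat\pi[t]$ be the plan $\hat\pi$ with its entries at the arcs
$f_i$ replaced by $t_i$.

Suppose that $t\in[t_0,\theta^2]^I$. Passing from $\hat\pi$ to $\hat\pi[t]$ changes
$2k$ marginals. Each of them is at least $3\theta/4$, so its relative change is at
most $2\theta\le2/L$. The corresponding $h_v$ change by bounded factors. Through
the potentials, at most $2k\Delta$ costs change, each by at most $C\ell/L$. Through
the regularizer, the $k$ costs of the arcs $f_i$ change by a further amount of at
most $\sigma/M$. The logarithm of the Gaussian factors thus changes by at most
$Ck\big(\Delta\ell M/(L\sigma)+1\big)\le Ck$.

Replacing $\Tsf$ by $\Tsf^{\mathbf f}$ introduces the factors
$\varrho_{f_i}=\eta\chi''(t_i)$ and removes the factors
$h_{o_i}\le C\ell/\hat r_{o_i}$. Together with \eqref{eq:corner}, this yields
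\[
 W_{\Tsf^{\mathbf f}}(\hat\pi[t])
 \ge C^{-k}\,W_\Tsf(\pi)\prod_{i\in I}\frac{\hat r_{o_i}}{\ell}\,\eta\chi''(t_i).
\]
Integrating over $[t_0,\theta^2]^I$, we obtain
\begin{equation}\label{eq:pointwise}
 W_\Tsf(\pi)\le\Big(\frac{C\ell M}{\sigma}\Big)^k
 \prod_{i\in I}\frac1{\hat r_{o_i}}
 \int_{t>0}W_{\Tsf^{\mathbf f}}(\hat\pi[t])\,dt .
\end{equation}

\emph{Step 5: integrating over the plan.}
On the part of $\Omega(\Tsf,I)$ that is assigned a given tuple $\mathbf f$, we have
\[
 \hat\pi=\pi-\sum_{i\in I}\frac{\pi_{f_i}-\theta^2}{d^i_{f_i}}\,d^i .
\]
The map $\pi\mapsto\big((\hat\pi_e)_{e\notin\mathbf f},(\pi_{f_i})_{i\in I}\big)$
is affine with determinant one, and the right hand side of \eqref{eq:pointwise}
depends only on the first group of new variables. By \eqref{eq:marg},
$0<\pi_{f_i}\le r_{o_i}\le2\hat r_{o_i}$. Integration over the second group
therefore cancels the product in \eqref{eq:pointwise}, up to a factor $2^k$. The
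remaining integral over the first group and over $t$ is at most
$Z_{\Tsf^{\mathbf f}}$. Summing over $\mathbf f$ proves \eqref{eq:surgery}.

\emph{Step 6: counting.}
A given rooted forest $\Tsf'$ equals $\Tsf^{\mathbf f}$ for at most $(2L\Delta)^k$
triples $(\Tsf,I,\mathbf f)$. To see this, list the deleted arcs in their order
along the path. The first new root is the root of $v_0$ in $\Tsf'$, and the first
deleted arc is one of the at most $\Delta$ arcs at that vertex. The second new root
is the root in $\Tsf'$ of the other endpoint of this arc, and so on. After $k$
choices we know $\mathbf f$, $\Tsf$, and the path. There are then at most $2L$
possibilities for each element of $I$. By \eqref{eq:surgery} and \eqref{eq:total},
\begin{equation}\label{eq:count}
 \sum_{\Tsf,I}\int_{\Omega(\Tsf,I)}W_\Tsf(\pi)\,d\pi\le\Theta^k,\qquad
 \Theta=\frac{CL\Delta\ell M}{\sigma}.
\end{equation}

Let $b=\lceil\ee\Theta\rceil$. Suppose that $\csf(\pi)\in\GC$ and that $P_{v_0}$ is
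thick and has length at least $bk(2(H+1)L+1)$. By Step 2 it has $bk$ valleys at
mutual distance greater than $2L$. The pair $(\pi,\Tsf)$ is then counted at least
$\binom{bk}{k}\ge b^k$ times in \eqref{eq:count}. Such pairs therefore have
probability at most $(\Theta/b)^k\le\ee^{-k}$. Finally,
$b(2(H+1)L+1)\le CL^2\Delta\ell^2M/\sigma\le CD$.
\end{proof}

\subsection{The Sensitivity Bound}

\begin{theorem}\label{thm:sens}
Under Assumption~\ref{ass}, there is $C$ such that, for every $\eta\ge\eta_-$ and
every integer $k\ge1$,
\[
 \PP(c\in\GC,\ \Gamma_\eta>CkD)\le N^2\ee^{-k}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:xy}, it is enough to bound $\|y\|_\infty/\eta$.

If $\eta\ge\eta_*$, no randomness is needed. Let $v$ maximize $|y_v|$. For every
neighbor $w$, the sum $y_v+y_w$ is zero or has the sign of $y_v$. Since
$|\xi_e|/\varrho_e\le\pi_e$, row $v$ of \eqref{eq:S} gives
$|y_v|/h_v\le\eta/h_v+r_v$. By Lemma~\ref{lem:bounds}(ii),
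\[
 \|y\|_\infty/\eta\le1+\lambda_v/\eta\le C\ell(1+1/\eta_*)\le CD .
\]

Now let $\eta_-\le\eta\le\eta_*$. We apply Proposition~\ref{prop:cut}, Markov's
inequality, and a union bound over the vertices. Outside an event of probability
$N^2\ee^{-k}$, a cost vector $c\in\GC$ satisfies
\[
 \PP_c(P_v\text{ is thick},\ |P_v|\ge CkD)\le1/N\qquad(v\in V).
\]
By \eqref{eq:thin}, the forest contains a thin arc with probability at most $1/N$.
As $|P_v|\le N$, we get $\EE_c|P_v|\le CkD+2$. Separating thick and thin arcs in
\eqref{eq:kirchhoff} and using \eqref{eq:thin} again gives
$|y_v|/\eta\le1+\ee(CkD+2)+1/N$.
\end{proof}

\subsection{The Support of the Optimal Solution}

Proposition~\ref{prop:cut} holds uniformly as $\eta\downarrow0$, so it also
describes the unregularized plan. The next result is not needed for the algorithm.

\begin{theorem}\label{thm:diam}
Under Assumption~\ref{ass}, with probability at least
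$1-\varepsilon-\PP(c\notin\QC)$, every connected component of $\supp(\pi^0)$ is a
tree of diameter at most $C\Delta^3\sigma^{-5}\ell^8$.
\end{theorem}

\begin{proof}
Fix $c\in\MC$, write $F^0=\supp(\pi^0)$, and let $\eta\downarrow0$. By
\eqref{eq:approx}, $\pi^\eta\to\pi^0$, so the arcs of $F^0$ are eventually thick.
If $f\notin F^0$, then $z_f^\eta\to z_f^0>0$, so $\pi_f^\eta$ is of order
$\eta^{1/\alpha}$. Since $\alpha<\beta$, \eqref{eq:thinprob} gives
$\PP_c(f\in F)\to0$. If $F$ is a proper subset of $F^0$, add an arc
$e\in F^0\setminus F$ and remove from $O$ one of the roots $v$ of the two merged
trees. This multiplies the weight by $h_v/\varrho_e$, which tends to infinity
because $r_v^0>0$ and $\pi_e^0>0$. Hence $\PP_c(F=F^0)\to1$.

A tree of diameter at least $2CkD$ has a vertex at distance at least $CkD$ from its
root, wherever the root is. By Fatou's lemma and Proposition~\ref{prop:cut}, the
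probability that $c\in\MC$ and $F^0$ contains such a tree is at most $N\ee^{-k}$.
We take $k=\lceil\ell\rceil$ and apply Lemma~\ref{lem:margin}.
\end{proof}

\begin{remark}[Role of the noise]
A power of $1/\sigma$ is necessary in Theorem~\ref{thm:diam}. Let $p=2$ and let $G$
be a path with $n$ arcs, with masses $\frac12,1,\dots,1,\frac12$ and $\bar c=0$.
Solve the equations $z=0$ without imposing signs on $\pi$. The numbers
$(-1)^ja_{v_j}$ have increments at most $\|c\|_\infty$ and mass-weighted mean zero.
Thus $\|a\|_\infty\le n\|c\|_\infty$ and $|\pi_e-\frac12|\le n^2\|c\|_\infty$. If
$\|c\|_\infty<1/(2n^2)$, this plan is positive, hence optimal, and its support is
the whole path.
\end{remark}

\section{Newton's Method for UOT}\label{sec:newton}

A Newton step for $\Phi_\eta$ replaces a positive plan $\pi$ by
$\pi^+=\pi-\nabla^2\Phi_\eta(\pi)^{-1}\nabla\Phi_\eta(\pi)$.

\subsection{Convergence of a Single Step}

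The following lemma is deterministic. Its constants do not involve the size of the
graph.

\begin{lemma}\label{lem:newton}
There is $C$ such that the following holds. Let $c\in\QC$, $\eta>0$, and
$\Gamma\ge\max\{1,\Gamma_\eta\}$, and put
\begin{equation}\label{eq:step}
 \delta=\frac1{C\Gamma},\qquad\tau=\frac{\alpha\delta}{10\Gamma},\qquad
 \eta'=(1-\tau)\eta .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $\|\pi-\pi^\eta\|_\eta\le\delta$, then $\pi>0$ and
$\|\pi^+-\pi^\eta\|_\eta\le\frac14\|\pi-\pi^\eta\|_\eta$.
\item We have $\|\pi^{\eta'}-\pi^\eta\|_\eta\le\delta/9$ and
$\|\cdot\|_{\eta'}\le2\|\cdot\|_\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K,\varrho,h$ be evaluated at $(\pi^\eta,\eta)$, and let $\mathcal B$ be the
closed ball of radius $\delta\le1/2$ around $\pi^\eta$ in the norm
$\|\cdot\|_\eta$. Let $K',\varrho',h'$ be evaluated at any point of $\mathcal B$,
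with parameter $\eta$ or $\eta'$. Entries and marginals have relative variation at
most $\delta$ on $\mathcal B$. Hence $\varrho'/\varrho$ and $h'/h$ are
$1+O(\delta)$. In the identity
\[
 (K'-K)x=(\varrho'-\varrho)x+B^\top\big((h'-h)Bx\big),
\]
the vectors $(\varrho'-\varrho)x$ and $(h'-h)Bx$ therefore satisfy the constraints
in \eqref{eq:Gamma} up to a factor $O(\delta)\|x\|_\eta$. If the constant in
\eqref{eq:step} is large enough, we obtain, in the operator norm,
\begin{equation}\label{eq:perturb}
 \|K^{-1}K'-\mathrm{Id}\|_\eta\le O(\delta)\,\Gamma\le1/10 .
\end{equation}

For (i), let $K'=\nabla^2\Phi_\eta(\pi)$ and let $\bar K$ be the average of
$\nabla^2\Phi_\eta$ over the segment from $\pi^\eta$ to $\pi$. Then
\[
 \pi^+-\pi^\eta=(K^{-1}K')^{-1}\big(K^{-1}K'-K^{-1}\bar K\big)(\pi-\pi^\eta),
\]
and \eqref{eq:perturb} gives the factor $\frac{10}9\cdot\frac2{10}<\frac14$.

For (ii), the map $\pi\mapsto\pi-K^{-1}\nabla\Phi_{\eta'}(\pi)$ is
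$\frac1{10}$-Lipschitz on $\mathcal B$ by \eqref{eq:perturb}. We have
$\nabla\Phi_{\eta'}(\pi^\eta)=-\tau\eta\chi'(\pi^\eta)$, and
$|\chi'(t)|\le t^{-\alpha}/\alpha$ for $t\le2$. Thus the map moves the center of
$\mathcal B$ by at most $\Gamma\tau/\alpha=\delta/10$. It has a fixed point within
distance $\delta/9$ of the center, and this point is $\pi^{\eta'}$. The weights in
the two norms then differ by factors $1+O(\delta)$.
\end{proof}

\subsection{Complexity and Support Identification}

Let $k=\lceil C_4\ell\rceil$, let $\Gamma=CkD$ be the bound in
Theorem~\ref{thm:sens}, and define $\delta$ and $\tau$ by \eqref{eq:step}.

We first choose a starting value $\eta_0$. By Lemma~\ref{lem:bounds},
$(\pi_e^\eta)^{-\alpha}=1+\alpha z_e/\eta$ with $z_e\le\ee^{C\ell}$. Hence
$\pi^\eta\ge1/2$ as soon as $\eta\ge\ee^{C\ell}$. In that case $|z_e|$ and $h_v$
are at most $\ee^{C\ell}$, and $|\pi_e^\eta-1|\le C|z_e|/\eta$. It follows that
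$\|\one-\pi^\eta\|_\eta\le\ee^{C\ell}/\eta$. We can thus fix
$\eta_0=\ee^{C\ell}/\delta$ so that
\begin{equation}\label{eq:start}
 \|\one-\pi^{\eta_0}\|_{\eta_0}\le\delta\qquad(c\in\QC).
\end{equation}
Put $\eta_j=(1-\tau)^j\eta_0$, and let $J$ be the last index with
$\eta_J\ge\eta_-$. Then $J\le\tau^{-1}\log(\eta_0/\eta_-)\le\ee^{C\ell}k^3$, with
$C$ independent of $C_4$. We fix $C_4$ so large that
\begin{equation}\label{eq:union}
 (J+1)N^2\ee^{-k}\le\varepsilon/4 .
\end{equation}
The method is the following. It does not need to know $\bar c$.
\begin{enumerate}
\item Start from the plan $\pi=\one$.
\item For $j=0,\dots,J-1$, perform one Newton step for $\Phi_{\eta_j}$.
\item Perform $\lceil\log(32/(\varepsilon\omega))\rceil$ Newton steps for
$\Phi_{\eta_J}$.
\item Set to zero all entries smaller than $\omega/2$, and return the result
$\tilde\pi$.
\end{enumerate}

We count arithmetic operations, powers and logarithms of real numbers at unit cost.
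Work is the total number of operations, and depth is the parallel running time. The
linear systems are solved with the following result of Peng and Spielman
\cite{PS}. Let $S$ be a positive definite, symmetric, diagonally dominant matrix of
order $N$, with $n_S$ nonzero entries and condition number at most $\kappa$. A
randomized algorithm solves a system in $S$ to relative accuracy $\epsilon$, with
probability at least $1/2$, in work $n_S\log^{O(1)}(N\kappa/\epsilon)$ and depth
$\log^{O(1)}(N\kappa/\epsilon)$.

\begin{theorem}\label{thm:main}
Let $p\in\R$ and let Assumption~\ref{ass} hold. The method performs
\[
 O\big(\Delta^6\sigma^{-10}\ell^{18}\big),\qquad
 \ell=R+\log\frac{NU}{\sigma\varepsilon},
\]
Newton steps, each implemented in work $|E|\,\ell^{O(1)}$ and depth $\ell^{O(1)}$.
With probability at least $1-\varepsilon-\PP(c\notin\QC)$, the UOT problem has a
unique solution $\pi^0$, and
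\[
 \supp(\tilde\pi)=\supp(\pi^0),\qquad\|\tilde\pi-\pi^0\|_\infty\le\varepsilon .
\]
If $0\le\bar c_e\le R-1$ for all $e$ and $2\sigma\sqrt\ell\le c_0$, the probability
is at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
We have $\Gamma=O(\Delta^3\sigma^{-5}\ell^8)$, $1/\tau=O(\ell\,\Gamma^2)$, and
$\log(\eta_0/\eta_-)=O(\ell)$. This gives the number of steps.

The values $\eta_j$ are deterministic. By Lemma~\ref{lem:margin},
Theorem~\ref{thm:sens} and \eqref{eq:union}, we have $c\in\MC$ and
$\Gamma_{\eta_j}\le\Gamma$ for all $j\le J$, except with probability
$3\varepsilon/4+\PP(c\notin\QC)$. We work on this event. Suppose for the moment
that every Newton step is computed with error at most
$\epsilon_1=\delta\varepsilon\omega/64$ in the current norm $\|\cdot\|_{\eta_j}$.

We claim that the iterate satisfies $\|\pi-\pi^{\eta_j}\|_{\eta_j}\le\delta$ after
$j\le J$ steps. For $j=0$ this is \eqref{eq:start}. If it holds for $j<J$, then by
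Lemma~\ref{lem:newton} the distance of the next iterate from $\pi^{\eta_{j+1}}$, in
the norm $\|\cdot\|_{\eta_{j+1}}$, is at most
\[
 2\big(\delta/4+\epsilon_1+\delta/9\big)\le\delta .
\]
This proves the claim. In the third stage each step divides the distance from
$\pi^{\eta_J}$ by four and adds at most $\epsilon_1$, so the final distance is at
most $\varepsilon\omega/16$. Since $\pi^{\eta_J}\le2$ and $\eta_J\le2\eta_-$, the
choice of $\eta_-$ gives $\|\pi-\pi^0\|_\infty<\varepsilon\omega/2$. The positive
entries of $\pi^0$ exceed $\omega$, so the last stage keeps exactly those entries.

It remains to implement a step. The Newton direction is given by \eqref{eq:S},
evaluated at the current iterate, with $\xi=-\nabla\Phi_{\eta_j}(\pi)$ and
$\zeta=0$. The matrix $S$ is symmetric, strictly diagonally dominant, and has
$O(|E|)$ nonzero entries. For $\eta\ge\eta_-$ we have
$(\pi_e^\eta)^{-\alpha}=1+\alpha z_e/\eta\le\ee^{C\ell}$, so all iterates have
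entries in $[\ee^{-C\ell^2},3]$. Consequently the entries of $\varrho$ and $h$,
their inverses, $\|\xi\|_\infty$, and the condition number of $S$ are at most
$\ee^{C\ell^2}$. A relative accuracy $\ee^{-C\ell^2}$ in $y$ thus guarantees the
error $\epsilon_1$. We run the solver of \cite{PS} independently $O(\ell)$ times
and keep the output with the smallest residual. This has the stated work and depth,
and all the steps succeed except with probability $\varepsilon/4$.

Under the last hypothesis of the theorem, $\|c-\bar c\|_\infty\le M\sigma$ implies
$c\in\QC$. The event $c\notin\QC$ is then already counted in \eqref{eq:tail}.
\end{proof}

\begin{remark}[Exact entries]
On each tree of the support, the equations $a_v+a_w=-c_{vw}$ determine the
potentials up to one scalar. This scalar is fixed by the equality of the two total
marginals of the tree. For $p=1$ and $p=2$ the resulting equation has a closed form
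solution, so the support determines $\pi^0$ explicitly.
\end{remark}

\subsection{Application to Full Cost Matrices}

We finally return to \eqref{eq:uot} with all pairs allowed. For $p\ne1$, the cutoff
below is that of \cite[Theorem~4]{ARSS}, enlarged to make room for the noise.

\begin{corollary}\label{cor:full}
Let $\mu$ and $\nu$ be supported on the same $n$ points, with all masses in
$[1/U,1]$. Let $\bar c\in\R_+^{n\times n}$ have zero diagonal, and add independent
Gaussian noise of standard deviation $\sigma$ to all its entries. Put
\[
 A=\begin{cases}1/|1-p|,&p\ne1,\\ \log(2nU),&p=1,\end{cases}
 \qquad E=\{(i,j):\bar c_{ij}\le2A+3\}.
\]
Suppose that $E$ has at most $\Delta$ elements in each row and each column. Define
$\ell$ with $N=2n$ and $R=2A+4$, and assume that $0<2\sigma\sqrt\ell\le c_0$. Given
the list $E$, the method returns, with probability at least $1-\varepsilon$, the
exact support of the optimal plan of the full problem and its entries up to
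$\varepsilon$. Its depth is polynomial in $\Delta$, $1/\sigma$ and
$\log(nU/\varepsilon)$, and its work is $n$ times such a polynomial.
\end{corollary}

\begin{proof}
The bound \eqref{eq:tail} holds for all $n^2=N^2/4$ entries at once, so we may
assume that each entry is perturbed by at most $c_0\le1$. Consider an optimal plan
of the full problem. If $p>1$, then $a_v\ge-A$ for every $v$. If $p\le1$, then
$a_v\le A$ for every $v$; for $p=1$ this uses the bound $\pi_e\le2$ of
Lemma~\ref{lem:bounds}, which needs no upper bound on the costs. The condition
$z\ge0$ on the diagonal then gives $a_v\ge-1-A$. In both cases,
$z_e\ge\bar c_e-2A-3>0$ for $e\notin E$. Every optimal plan of the full problem is
therefore supported on $E$, and Theorem~\ref{thm:main} applies with
$\ell=O(\log(nU/(\sigma\varepsilon)))$.
\end{proof}

\end{document}
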